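# Misrecorded event times and the loss of self-averaging in Cox regression with strong associations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overfitting in Cox regression multiplies the association parameters by a slope that is normally reproducible. Coolen, Barrett, Paga and Perez-Vicente found in simulations that this reproducibility is lost when the association strength $S$ is of order $\sqrt p$, where $p$ is the number of covariates. We ask how far one wrong event time can move the slope. We consider $N$ uncensored patients with Gaussian covariates, with $p\to\infty$, $p/N\to\zeta\in[0,1)$ and $\log N\ll S\ll N$. To these we add patients whose recorded times are wrong and depend on their covariates only through their true risk scores. Under explicit bounds on the number and size of the errors, we derive and prove exact asymptotic equations for the estimator. A time that is recorded too late acts as a log-normal frailty on *all other* patients, while a time that is recorded too early has no effect. Without errors the slope is self-averaging, and the variational approximation of Coolen et al. is exact. For $S$ proportional to $\sqrt p$, exchanging the event times of two patients gives the slope a non-degenerate limit law, which we determine. For $S\ll\sqrt N$, one late record destroys the regression on the true risk score alone, but adding pure noise covariates restores consistency.

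**Contents.** 1 Introduction. 2 Overfitting in the presence of misrecorded event times. 3 Asymptotic analysis of the partial likelihood. 4 Analysis of the order parameter equations. 5 Applications. 6 Discussion. Appendix A: The limiting variational problem. Appendix B: Risk set sums for strong associations.

## 1 Introduction

Survival data consist of a covariate vector $z_i\in\mathbb R^p$ and an event time $t_i$ for each of $N$ patients. In the model of Cox [1], patient $i$ has integrated hazard $\Lambda_0(t)e^{\beta^\star\cdot z_i}$. For standardised covariates the strength of the associations is $S=|\beta^\star|$. When $\zeta=p/N$ is not small, a plot of inferred against true coefficients shows a linear cloud whose slope differs from one. Coolen et al. [2] computed this slope with the replica method. Their variational approximation, in which the inferred integrated hazard is a power of $\Lambda_0$, gives a slope that depends only on $\zeta$.

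Section 5 of [2] also reports an anomaly. For $S/\sqrt p$ between 3 and 6, each simulated data set produced a linear cloud with its own slope. The authors suggested that replica symmetry breaks at a critical value of $S/\sqrt p$, possibly dependent on $\Lambda_0$. However, the log partial likelihood is concave, so it has no competing optima. It also uses only the order of the event times, whose law does not involve $\Lambda_0$.

This leads to our question. Is there anything special about the scale $S\sim\sqrt p$, and can a bounded number of patients determine the slope?

We show that this is the scale at which one wrong record starts to affect the whole regression. The mechanism is as follows. Suppose a patient is recorded as surviving much too long, by an amount $R$ of order $S$ on the scale of $\log\Lambda_0$. Left unexplained, this patient would dominate a positive fraction of all risk sets. A fit with slope $\kappa$ avoids this by adding approximately $-\kappa Rz/p$ to the coefficients, where $z$ is the patient's covariate vector. Every other patient's risk score then receives Gaussian noise of variance $\kappa^2R^2/p$. The fit behaves as if the whole cohort had a hidden frailty, whose size is set by a single record.

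The replica theory has been extended to ridge penalties [3] and to censoring [4]. Massa, Jonker and Coolen [5] derived the corresponding equations for Weibull regression and noted that they do not involve $S$. Zhang, Zhou and Ye [6] analysed the partial likelihood by Gaussian comparison, under convergence hypotheses, and Massa [7] used this method for piecewise exponential models. All these studies have bounded $S$ and correct records. For fixed $p$, the sensitivity of Cox regression to outlying long survivors is well known [8–10], as is the attenuation caused by frailty [11]. For linear regression it is known that irrelevant covariates can absorb noise and act as a regulariser [12, 13]. To our knowledge, neither the scale $\sqrt p$ nor the equivalence between one outlier and a population-wide frailty has been identified before.

There are two mathematical obstacles. The partial likelihood is not a sum of independent terms, and its risk set sums have no fixed limit when $S\to\infty$. In addition, the effect of an outlier is too large to be treated by an influence function. We first bound the partial likelihood from both sides by Weibull likelihoods. We then show that a late record acts as a hard linear constraint, and solve the constrained problem by Gaussian comparison. Two technical lemmas are proved in the appendices.

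## 2 Overfitting in the presence of misrecorded event times

### 2.1 Definitions

Let $\Lambda_0$ increase continuously and strictly from $0$ to $\infty$. For each patient write
$$z_i=y_i\beta^\star/S+x_i,\qquad x_i\perp\beta^\star,\qquad u_i=\log\Lambda_0(t_i).$$
There are $N$ independent *correct* records, with $z_i\sim\mathcal N(0,I_p)$ and event times drawn from the Cox model. Equivalently,
$$u_i=G_i-Sy_i ,$$
where $G_i$ is the logarithm of a unit exponential variable independent of $z_i$. Its mean is $-C_{\rm E}$, with $C_{\rm E}$ Euler's constant.

There is also a set $B$ of $m$ *misrecorded* patients. Their pairs $(y_j,u_j)$ are deterministic, and their $x_j$ are independent standard Gaussian vectors in $(\beta^\star)^\perp$, independent of the correct records. Random pairs $(y_j,u_j)$ that are independent of all these variables are covered by conditioning.

With $\xi_i=\beta\cdot z_i$, the estimator $\hat\beta$ minimises
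$$\ell(\beta)=\sum_i\ell_i,\qquad \ell_i=\log\sum_{k:\,u_k\ge u_i}e^{\xi_k}-\xi_i\ \ge0, \tag{1}$$
where the sums include all $N+m$ records. Breslow's estimator is
$$\hat\Lambda(t)=\sum_{i:\,t_i\le t}\Big(\sum_{k:\,t_k\ge t_i}e^{\hat\beta\cdot z_k}\Big)^{-1}.$$
We write $\beta=\kappa\beta^\star+b$ with $b\perp\beta^\star$. Thus $\hat\kappa$ is the slope of the cloud and $|\hat b|/\sqrt p$ is its width.

### 2.2 A measure of the damage

Let $R_j=u_j+Sy_j$ be the logarithm of the Cox–Snell residual under the true parameters. We call $j\in B$ *late* if $R_j>0$ and *early* otherwise, and denote the number of late records by $m_+$. With $R_j^+=\max(R_j,0)$, define
$$D_N=\frac1p\sum_{j\in B}(R_j^+)^2,\qquad f=\frac1p\sum_{j\in B}R_j^+x_j,\qquad \sigma_N=\sqrt{1+D_N}. \tag{2}$$
Our assumptions, as $N\to\infty$, are the following.

- **(A1)** $p\to\infty$ and $p/N\to\zeta\in[0,1)$.
- **(A2)** $\log N\ll S/\sigma_N\ll N$.
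- **(A3)** For some constant $K$, all $j\in B$ have $|y_j|\le K$ and $|u_j|\le KS$. Moreover $m=o(p)$, $mS/\sigma_N=o(N)$ and $m_+S^2/\sigma_N^2=O(p)$.

The bound on $u_j$ says that the wrong times lie within the bulk of the observed times. If $m$ is bounded and $\log N\ll S=O(\sqrt p)$, then (A2) and the last three conditions of (A3) hold automatically.

### 2.3 Order parameter equations and main results

Let $G$ be distributed as $G_i$, and let $Z,Z_1,Z_2$ be standard normal, all independent. Abbreviate $W=W_0(qe^{\rho G+vZ})$, where $W_0$ is Lambert's function. For $0<\zeta<1$ and $D\ge0$ our equations are
$$\zeta(v^2-D\rho^2)=\mathbb E(\tau-W)^2,\qquad \zeta=\mathbb E\frac W{1+W},\qquad \tau=\mathbb EW, \tag{3}$$
$$\frac\tau\rho=\mathbb E[(G+C_{\rm E})W]+\zeta D\rho . \tag{4}$$
For $\zeta=0$ they are replaced by
$$\psi(\rho)+C_{\rm E}+D\rho=0,\qquad v=\sqrt D\,\rho, \tag{5}$$
where $\psi$ is the digamma function. In both cases we put $r=\sqrt{v^2-D\rho^2}$.

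**Proposition 1.** *Equations (3, 4) have exactly one solution with $\rho,v,\tau,q>0$, and (5) has exactly one solution with $\rho>0$. For each $\zeta\in[0,1)$, the functions $\sqrt{1+D}\,\rho(\zeta,D)$ and $r(\zeta,D)$ extend continuously to $D\in[0,\infty]$, and the first is strictly positive there.*

**Theorem 1.** *Assume (A1)–(A3), and evaluate $\rho,v,r$ at $(\zeta,D_N)$. With probability tending to one, $\hat\beta$ exists and is unique. In probability,*
$$\hat\kappa/\rho\to1,\qquad |\hat b|-v\to0,\qquad |\hat b+\hat\kappa f|-r\to0. \tag{6}$$
*For every deterministic sequence of times $t$ with $|\log\Lambda_0(t)|=O(S)$,*
$$\log\hat\Lambda(t)=\rho\log\Lambda_0(t)+o_P(\rho S). \tag{7}$$

The errors therefore affect the slope only through $D_N$. The last limit in (6) identifies the component $-\hat\kappa f$ by which the fit absorbs the late patients.

A patient who outlives everybody, for instance because of a cure, is not covered by (A3). The answer in that case does not depend on the recorded time.

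**Theorem 2.** *Assume (A1), $S\gg\log N$, and $p\ge N^{c}$ for some $c>0$. Let $B=\{0\}$ with $y_0$ bounded, and let this patient be recorded after all other events. Then the conclusions of Theorem 1 hold with $R_0$ replaced by $S\sqrt{\log p}$ in (2), so that $D_N=S^2\log p/p$.*

The last correct event has $u_i\approx S\sqrt{2\log N}$. Inserting this value into (2) would overestimate $D_N$ by a factor of at least two.

## 3 Asymptotic analysis of the partial likelihood

We abbreviate "with probability tending to one" as w.h.p. Constants $C$ and $c_0>0$ may change from line to line, but do not depend on $N$.

### 3.1 Conversion to a variational problem

By passing to subsequences we may assume that
$$a_N=1/\sigma_N\to a,\qquad \delta_N=\sqrt{D_N}/\sigma_N\to\delta,\qquad a^2+\delta^2=1.$$
Throughout Section 3 we divide $u_i,R_i,S,f$ by $\sigma_N$ and multiply $\kappa$ by $\sigma_N$. This changes neither the order of the events nor the $\xi_i$. Assumptions (A2, A3) now hold with $\sigma_N$ deleted, and $|f|\to\delta$ in probability. For every record,
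$$\xi_i=\eta_i-\kappa u_i,\qquad \eta_i=\kappa R_i+x_i\cdot b, \tag{8}$$
where $R_i=u_i+Sy_i$. For correct records $R_i=a_NG_i$.

Consider square integrable functions of $(G,Z_1,Z_2)$, and let ${\rm sd}$ denote the standard deviation. Define
$$J(V,d)=\inf\{\mathbb E(e^\eta-1-\eta):\ {\rm sd}(\eta-V)\le d\},$$
$$\Phi(\kappa,\theta,r)=J(V,\sqrt\zeta\,r)-\log\kappa,\qquad V=a\kappa G+\theta Z_1+rZ_2,$$
for $\kappa>0$, $\theta\in\mathbb R$ and $r\ge0$. A *weight* is a random variable $\omega$ with mean one that is bounded above and bounded away from zero.

**Lemma 1.** *(a) For these $V$ and all $d\ge0$, the infimum $J$ is attained at an $\eta$ with $e^\eta\in L^2$. Moreover*
$$J(V,d)=\sup_{\text{weights }\omega}\big\{\mathbb E(\omega-1)V-d\,{\rm sd}(\omega)-\mathbb E\,\omega\log\omega\big\}. \tag{9}$$
*(b) $\Phi$ is continuous, and even in $\theta$. On the set $\theta\ge\delta\kappa$ it has a unique minimiser. This has the form $(\kappa_*,\delta\kappa_*,r_*)$ and depends continuously on $(a,\delta)$.*

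We denote the minimum by $\Phi_*$. Section 4 shows that $a\kappa_*=\rho$ and $r_*=r$ when $a>0$.

Fix $M$ with $2/M<\kappa_*<M/2$ and $\delta\kappa_*+r_*<M/2$. We work in the convex set
$$\mathcal R=\{\beta:\ 1/M\le\kappa\le M,\ |b|\le M\}.$$
Let $X$ be the matrix whose rows are the correct $x_i$. Since $\|X\|\le3\sqrt N$ w.h.p., we have uniformly on $\mathcal R$
$$\sum_{i\ \rm correct}\eta_i^2\le CN. \tag{10}$$

Put $e=f/|f|$ if $\delta>0$. Otherwise let $e$ be any fixed unit vector orthogonal to $\beta^\star$. The coordinates of $\beta$ are $(\kappa,\theta,r)$, where $b=-\theta e+b_1$, $b_1\perp e$ and $r=|b_1|$.

### 3.2 Two tools

For $\kappa>0$ and positive numbers $\omega_i$, define the following sums over correct records:
$$Y_i=\sum_{k:\,u_k\ge u_i}\omega_ke^{-\kappa(u_k-u_i)},\qquad \gamma_k=\omega_k\sum_{i:\,u_i\le u_k}\frac{e^{-\kappa(u_k-u_i)}}{Y_i}. \tag{11}$$
Note that $\sum_k\gamma_k=N$. Let $A=\log(N/S)-\frac12\log(2\pi {\rm e})$.

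**Lemma 2.** *Fix $\kappa>0$ and let $1\ll S\ll N$. Let the pairs $(G_i,\omega_i)$ be i.i.d. and independent of the $y_i$, where $\omega_i$ is distributed as a fixed weight. Then, in probability,*
$$\frac1N\sum_i\log Y_i-A\to-\log\kappa,\qquad \frac1N\sum_i(\gamma_i-\omega_i)^2\to0.$$

The second tool is Gordon's inequality [14], in the form given in [15, Theorem 3]. Let the matrix $X_1$ and the vectors $g,h$ have independent standard normal entries. Let $(b,\alpha)$ and $(\mu,\alpha')$ range over two compact sets, and let $\Psi$ be a continuous function of these variables. Put
$$P=\min_{b,\alpha}\max_{\mu,\alpha'}\{\mu\cdot X_1b+\Psi\},\qquad P'=\min_{b,\alpha}\max_{\mu,\alpha'}\{|b|\,g\cdot\mu+|\mu|\,h\cdot b+\Psi\}.$$
Then for every real $x$,
$$\mathbb P(P<x)\le2\,\mathbb P(P'\le x). \tag{12}$$
If both sets are convex and $\Psi$ is convex–concave, then also
$$\mathbb P(P>x)\le2\,\mathbb P(P'\ge x). \tag{13}$$
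The auxiliary variables $\alpha,\alpha'$ do not appear in [15]. They are included by appending $\epsilon\alpha$ to $b$ and $\epsilon\alpha'$ to $\mu$, and letting $\epsilon\to0$.

### 3.3 A lower bound from the correct records

We show that for every $\epsilon>0$, w.h.p.,
$$\ell(\beta)/N\ge A+\Phi(\kappa,\theta,r)-\epsilon\qquad\text{for all }\beta\in\mathcal R. \tag{14}$$

Deleting the misrecorded patients can only decrease (1). By (8), what remains is
$$F(\kappa,\eta)=\sum_{i}\Big[\log\sum_{k:\,u_k\ge u_i}e^{\eta_k-\kappa(u_k-u_i)}-\eta_i\Big],$$
with sums over correct records. This function is decreasing in $\kappa$ and convex in $\eta$. Its tangent plane at $\eta_i=\log\omega_i$ gives, for all $\kappa\le\kappa_1$,
$$F(\kappa,\eta)\ge\sum_i\big[\log Y_i-\gamma_i\log\omega_i+(\gamma_i-1)\eta_i\big], \tag{15}$$
where $Y_i$ and $\gamma_i$ are computed at $\kappa_1$.

Fix a point $(\kappa_0,\theta_0,r_0)$ and a weight $\omega$ that attains (9) at this point to within $\epsilon$. Take a small closed box around the point, and let $\kappa_1$ be the largest value of $\kappa$ in the box. In vector notation,
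$$\eta=\kappa a_NG+\theta Z_1+X_1b_1 ,$$
where $Z_1=-Xe$ and $X_1$ is the restriction of $X$ to $e^\perp$.

Condition on everything except $X_1$. Let $P$ be the minimum, over $\beta$ with coordinates in the box, of the maximum of the right-hand side of (15) over all vectors $(\omega_i)\in[\inf\omega,\sup\omega]^N$. This has the form required for (12), with $\mu_i=\gamma_i-1$.

In $P'$ choose $\omega_i=\omega(G_i,Z_{1i},g_i)$. Use $h\cdot b_1\ge-|h|r$ and $|h|^2/N\to\zeta$. By Lemma 2 and the law of large numbers,
$$\frac{P'}N\ge A-\log\kappa_1+\min_{\rm box}\big\{\mathbb E(\omega-1)V-\sqrt\zeta\,r\,{\rm sd}(\omega)-\mathbb E\,\omega\log\omega\big\}-o_P(1).$$
If the box is small enough, this exceeds $A+\Phi(\kappa_0,\theta_0,r_0)-3\epsilon$ w.h.p. By (12), the same holds for $P/N$. Finitely many boxes cover the coordinates of $\mathcal R$, and $\Phi$ is continuous. As $\epsilon$ is arbitrary, (14) follows.

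### 3.4 A late record is a hard constraint

Suppose $\delta>0$. We show that for every $\epsilon>0$, w.h.p.,
$$\beta\in\mathcal R\ \text{ and }\ \ell(\beta)\le2N\log N\quad\Longrightarrow\quad\theta\ge\delta\kappa-\epsilon. \tag{16}$$

For a late record $j$, let $I_j$ be the set of correct records with $u_j-\epsilon S/(2M)\le u_i\le u_j$. The empirical distribution function of the $u_i/S$ converges uniformly to the standard normal one, and $|u_j|\le KS$. Hence $\min_j|I_j|\ge c_0N$ w.h.p.

Patient $j$ belongs to the risk set of every $i\in I_j$, so
$$\ell_i\ge\xi_j-\xi_i\ge\eta_j-\eta_i-\epsilon S/2 .$$
We sum over $I_j$, using (10) and the non-negativity of all other terms of (1). This gives $\eta_j\le\epsilon S/2+C\log N$. Since $S\gg\log N$, every late record satisfies $x_j\cdot b\le-\kappa R_j+\epsilon S$.

Multiply by $R_j^+/p$ and sum over $j$. By the Cauchy–Schwarz inequality and (A3),
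$$f\cdot b\le-\kappa\delta_N^2+\epsilon S\delta_N\sqrt{m_+/p}\le-\kappa\delta_N^2+C\epsilon .$$
Since $|f|\to\delta$ and $\epsilon$ is arbitrary, this proves (16).

### 3.5 A matching upper bound

We show that for every $\epsilon>0$, w.h.p.,
$$\min_{\mathcal R}\ell/N\le A+\Phi_*+2\epsilon. \tag{17}$$
Set $\kappa=\kappa_*$, $r=r_*$ and $d=\sqrt\zeta\,r$. Let $V=a\kappa G+\delta\kappa Z_1+rZ_2$ and $J_*=J(V,d)$. In this subsection $Y_i$ and $\gamma_i$ are computed with all $\omega_i=1$.

*Absorbing the wrong records.* Let $b_0$ be the shortest solution of the equations $x_j\cdot b_0=-\kappa R_j^+$, $j\in B$. Since $m=o(p)$, all singular values of the matrix with rows $x_j$ equal $\sqrt p\,(1+o_P(1))$. Hence $|b_0|\to\delta\kappa$. We take $b=b_0+b_1$, where now $b_1$ is orthogonal to all $x_j$ with $j\in B$. Then
$$-2K\kappa S\le\eta_j\le0\qquad(j\in B). \tag{18}$$

*Fitting the correct records.* We claim that for suitable constants $c$ and $C$ there is w.h.p. such a $b_1$, with $|b_1|\le r$, for which the vector $(\eta_i+c)$ of correct records belongs to
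$$\mathcal K=\Big\{\eta'\in\mathbb R^N:\ \sum_i(\gamma_ie^{\eta_i'}-1-\eta_i')\le N(J_*+\epsilon),\ \ |\eta'|\le C\sqrt N\Big\}.$$
This set is compact and convex, and contains $0$. By Lemma 2 and Cauchy–Schwarz, replacing $\gamma_i$ by $1$ changes the sum by $o_P(N)$ whenever $\sum_ie^{2\eta'_i}=O_P(N)$.

If $d=0$, take any $b_1$ of length $r$ that is independent of the correct records, and put $c=-\log\mathbb Ee^V$. The claim follows from the law of large numbers.

If $d>0$, let $\eta_*$ attain $J_*$ and put $c=\mathbb E(\eta_*-V)$. Let $\eta^\circ=(1-\epsilon')\eta_*+\epsilon'(V+c)$. For small $\epsilon'>0$ we have
$$\|\eta^\circ-V-c\|_2<d,\qquad e^{\eta^\circ}\in L^2,\qquad \mathbb E(e^{\eta^\circ}-1-\eta^\circ)<J_*+\epsilon .$$
Write $Xb_0=|b_0|Z_1$ with $Z_1$ a standard Gaussian vector, chosen independently if $b_0=0$. Let $X_1$ be the restriction of $X$ to the space of allowed $b_1$, which has dimension $p-1-m$. The claim states that
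$$P=\min_{|b_1|\le r,\ \eta'\in\mathcal K}\ \max_{|\mu|\le1}\ \mu\cdot\big(\kappa a_NG+|b_0|Z_1+c+X_1b_1-\eta'\big)$$
vanishes. The comparison problem is
$$P'=\min_{|b_1|\le r,\ \eta'\in\mathcal K}\Big(\big|\kappa a_NG+|b_0|Z_1+c+|b_1|g-\eta'\big|+h\cdot b_1\Big)^+ .$$
Choose $b_1=-rh/|h|$ and $\eta'_i=\eta^\circ(G_i,Z_{1i},g_i)$. Then $\eta'\in\mathcal K$ w.h.p., and the bracket equals
$$\sqrt N\big(\|\eta^\circ-V-c\|_2-d+o_P(1)\big).$$
Thus $P'=0$ w.h.p. Applying (13) conditionally on everything except $X_1$, and letting $x\downarrow0$, proves the claim. The resulting $\beta$ lies in $\mathcal R$.

*Evaluating the loss.* Adding $c$ to all $\eta_i$ leaves $\ell$ unchanged. The inequality $\log x\le\log Y_i-1+x/Y_i$, together with (18), gives
$$\sum_{i\ \rm correct}\ell_i\le\sum_i\log Y_i+\sum_i(\gamma_ie^{\eta_i+c}-1-\eta_i-c)+e^c\sum_{j\in B}\ \sum_{i:\,u_i\le u_j}\frac{e^{-\kappa(u_j-u_i)}}{Y_i},$$
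where $i$ runs over correct records.

In the last sum, the term with index $i$ is at most $1/\#\{k\text{ correct}:u_i\le u_k\le u_j\}$. The double sum is therefore at most $m(1+\log N)=o(N)$.

It remains to bound the terms $\ell_j$ with $j\in B$. We have $\gamma_i\ge1/Y_i\ge1/N$, so membership of $\mathcal K$ implies $\sum_ie^{\eta_i}\le CN^2$. By (18),
$$\ell_j\le\log(m+CN^2)+2K\kappa S .$$
These terms sum to $O(mS)=o(N)$. Lemma 2 now gives (17).

### 3.6 Proof of Theorem 1

Let $\hat\beta$ minimise $\ell$ over $\mathcal R$. By (17), $\ell(\hat\beta)\le2N\log N$ w.h.p. By (14), (16) and (17), its coordinates satisfy
$$\Phi(\hat\kappa,\hat\theta,\hat r)\le\Phi_*+o_P(1),$$
and, if $\delta>0$, also $\hat\theta\ge\delta\hat\kappa-o_P(1)$. Compactness and Lemma 1(b) imply
$$(\hat\kappa,\hat\theta,\hat r)\to(\kappa_*,\delta\kappa_*,r_*).$$
For $\delta=0$ we have used here that $\Phi$ is even in $\theta$.

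In particular, $\hat\beta$ is w.h.p. interior to $\mathcal R$, and by convexity it is a global minimiser. It is unique, because the first risk set contains all patients and the differences of their covariate vectors span $\mathbb R^p$, which makes $\ell$ strictly convex. Since $|f-\delta e|\to0$, undoing the rescaling and using the continuity in Lemma 1(b) gives (6).

For (7), put $\Gamma_i=\hat\Lambda(t_i)e^{\xi_i}$, evaluated at $\hat\beta$. The definition of $\hat\Lambda$ gives $\sum_i\Gamma_i=N+m$ and $\Gamma_i\ge e^{-\ell_i}$. Hence $\sum_i|\log\Gamma_i|=O(N\log N)$. By (8) and (10),
$$\sum_{i\ \rm correct}\big|\log\hat\Lambda(t_i)-\hat\kappa u_i\big|=\sum_{i\ \rm correct}|\log\Gamma_i-\eta_i|=o(NS).$$
Every interval $[xS,(x+\epsilon)S]$ with $x$ bounded contains a positive fraction of the correct $u_i$, and $\hat\Lambda$ is monotone. This proves (7). ∎

### 3.7 Proof of Theorem 2

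Put $\nu=\sqrt{\log p}$ and rescale as before. Then $S\nu=\delta_N\sqrt p$ and $\log N\ll S\ll N$. Only (16) and (17) need new proofs.

For (16), let $0<\epsilon<1$ and let $I$ be the set of correct records with $y_i\le-(1-\epsilon)\nu$. The Gaussian tail estimate gives $|I|\ge Np^{-(1-\epsilon)/2}$ w.h.p. Patient $0$ belongs to every risk set, so on $\mathcal R$
$$\ell\ge\sum_{i\in I}(\xi_0-\xi_i)\ge|I|\big(\xi_0+(1-\epsilon)\kappa S\nu\big)-CN .$$
Suppose $\ell\le2N\log N$. Since $\xi_0=\kappa Sy_0+x_0\cdot b$, we obtain
$$x_0\cdot b\le-(1-\epsilon)\kappa S\nu+CS+Cp^{(1-\epsilon)/2}\log N=-(1-\epsilon)\kappa\delta_N\sqrt p+o(\sqrt p).$$
Here we used $p\ge N^c$. As $e=x_0/|x_0|$, this gives (16).

For (17), first place patient $0$ at the fictitious position $u_0=S(\nu+1)$. Then $R_0>0$ and $R_0^2/p\to\delta^2$. Section 3.5 applies, since it uses the bounds involving $K$ only to bound $R_j$ from below. It produces a point at which $\xi_0=-\kappa u_0$ and the fictitious loss obeys (17).

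Now move the patient to the end. The term $\ell_0$ becomes zero. The only other terms that change have $u_i>u_0$, and each increases by at most
$$\log(1+e^{\xi_0-\xi_i})\le1+\kappa(u_i-u_0)+|\eta_i| .$$
There are $o_P(N)$ such terms, so by (10) their $|\eta_i|$ sum to $o_P(N)$. Finally,
$$\mathbb E(u_i-u_0)^+\le Se^{-\nu^2/2}+\mathbb E(G-S)^+\le\nu^{-1}+o(1)\to0 .$$
The total increase is $o_P(N)$. This proves (17), and Section 3.6 completes the proof. ∎

## 4 Analysis of the order parameter equations

We now prove Proposition 1. For finite $D$, undoing the rescaling shows that $(a\kappa_*,r_*)$ is the unique minimiser of
$$J(\kappa U+rZ_2,\sqrt\zeta\,r)-\log\kappa,\qquad U=G+\sqrt D\,Z_1. \tag{19}$$
The variable $U$ is the noise of a Cox model with a log-normal frailty of log-variance $D$. We denote the minimiser by $(\rho,r)$ and show that it solves the equations of Section 2.3. The continuity statements then follow from Lemma 1(b).

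### 4.1 The case $\zeta=0$

We have $J(V,0)=\log\mathbb Ee^V-\mathbb EV$ and $\mathbb Ee^{\kappa G}=\Gamma(1+\kappa)$. Hence (19) equals
$$\log\Gamma(\kappa)+C_{\rm E}\kappa+\tfrac12(D\kappa^2+r^2).$$
This is strictly convex. Its minimiser has $r=0$ and satisfies (5).

### 4.2 The case $0<\zeta<1$

First, $r>0$. Otherwise choose $c$ with $\mathbb Ee^{\rho U+c}=1$, and a bounded $\chi$ with ${\rm sd}(\chi)\le1$ and ${\rm Cov}(e^{\rho U},\chi)>0$. The variable $\rho U+c+r'(Z_2-\sqrt\zeta\chi)$ is feasible at $(\rho,r')$, and it lowers (19) for small $r'>0$.

Thus $0<\sqrt\zeta\,r<{\rm sd}(V)$, where $V=\rho U+rZ_2$. By Appendix A, there are $\tau>0$ and $c$ such that the optimal $\eta$ satisfies
$$V+c-\eta=\tau(e^\eta-1),\qquad \mathbb Ee^\eta=1,\qquad \tau\,{\rm sd}(e^\eta)=\sqrt\zeta\,r. \tag{20}$$
Apply Lagrange's rule to the constraint $\frac12{\rm Var}(\eta-V)\le\frac12\zeta r^2$, varying $\kappa$ and $r$ and making bounded variations of $\eta$. By (20) the multiplier is $1/\tau$. The equations for $\kappa$ and $r$ are then
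$${\rm Cov}(e^\eta,U)=1/\rho,\qquad \tau\,{\rm Cov}(e^\eta,Z_2)=\zeta r. \tag{21}$$

Put $q=\tau e^{\tau+c}$ and $v^2=D\rho^2+r^2$. The first equation of (20) says that $\tau e^\eta=W_0(qe^V)=W$, whose derivative with respect to $V$ is $W/(1+W)$. Gaussian integration by parts in $Z_1$ and $Z_2$ turns the remaining equations of (20, 21) into (3, 4).

Conversely, a positive solution of (3, 4) has $r>0$ and yields (20, 21), with $e^\eta=W/\tau$. Use $\omega=e^\eta$ in the inequality (23) of Appendix A. It shows that the function (19), at any point $(\kappa,r')$, is at least
$$\kappa/\rho-\log\kappa-\mathbb E\,\omega\log\omega ,$$
with equality at $(\rho,r)$. This expression is minimal at $\kappa=\rho$, so $(\rho,r)$ is the unique minimiser of (19). The optimal $\eta$ is unique by strict convexity, and it determines $\tau$ and $q$ through (20). ∎

## 5 Applications

### 5.1 Correct records

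**Corollary 1.** *Let $m=0$, $p/N\to\zeta\in(0,1)$ and $\log N\ll S\ll N$. Then, in probability, $\hat\kappa\to\rho(\zeta,0)$ and $|\hat b|\to v(\zeta,0)$, for every $\Lambda_0$.*

This is Theorem 1 with $D_N=0$. Equations (3, 4) are then the Weibull equations of [5]. They are also the variational equations of [2, Section 4.3], with $\tilde u^2=\tau$ and $w=\rho S$. The variational values of the slope and width are therefore exact for strong associations. In particular, correct data show no transition at any fixed value of $S/\sqrt p$.

The identity $w=\rho S$ was found numerically in [2] and left unproved. It follows from the integration by parts formula $\mathbb E[(e^G-1)\phi(G)]=\mathbb E\phi'(G)$. Their equations for $w$ and $\zeta$ then give
$$\zeta w/S=\mathbb E[(e^G-1)W]=\rho\,\mathbb E\frac{W}{1+W}=\rho\zeta .$$

### 5.2 Two exchanged event times

**Corollary 2.** *Assume (A1) and $S\gg\log N$. Draw $N+2$ patients from the Cox model, and exchange the event times of the first two.*

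*(a) If $S/\sqrt p\to s\in[0,\infty)$, then $\hat\kappa$ converges in distribution to $\rho(\zeta,2s^2Z^2)$. This law is non-degenerate for every $s>0$.*

*(b) If $S/\sqrt p\to\infty$ and $p\gg\log^2N$, then $\hat\kappa\to0$ in probability.*

*Proof.* The two residuals are $\pm S(y_1-y_2)+O_P(1)$. Hence $D_N=(S^2/p)(y_1-y_2)^2(1+o_P(1))$. Conditionally on $y_1,y_2,G_1,G_2$, assumptions (A2, A3) hold almost surely in both cases, and Theorem 1 applies. By Proposition 1, $\rho(\zeta,D)$ is positive and continuous in $D$, and tends to zero as $D\to\infty$. This gives (b) and the non-degeneracy in (a). ∎

In case (a) we have $|\hat b|=O_P(1)$ while $|\beta^\star|\to\infty$. Each data set thus gives a sharp linear cloud, with its own slope. For $\zeta=0$ and $s>0$, equation (5) makes the law explicit:
$$\lim_{N\to\infty}\mathbb P(\hat\kappa\le x)={\rm erfc}\sqrt{\frac{-\psi(x)-C_{\rm E}}{4s^2x}},\qquad 0<x<1. \tag{22}$$
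For example, let the coefficients have mean square one, so that $s=1$. The probability that the exchange reduces the slope to one half or less tends to ${\rm erfc}\sqrt{\log2}\approx0.24$.

Early errors behave differently. For $\zeta>0$ and $S$ proportional to $\sqrt p$, any $o(\sqrt N)$ early records in the bulk satisfy (A3) with $D_N=0$. They leave the limiting slope unchanged.

### 5.3 Protection by noise covariates

**Corollary 3.** *Let $\log N\ll S\ll\sqrt N$. Let there be one misrecorded patient, with $|y_0|\le K$, $|u_0|\le KS$ and $R_0\ge\epsilon S$ for a fixed $\epsilon>0$.*

*(a) Regression on the true score $y$ alone gives $\hat\kappa=O_P(\log N/S)$, which tends to zero.*

*(b) After adding $p-1$ independent Gaussian noise covariates, with $S^2\ll p\ll N$, we have $\hat\kappa\to1$ and $|\hat b|\to0$ in probability.*

*Proof.* Part (b) is Theorem 1 with $\zeta=0$ and $D_N\to0$.

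For (a), write $\xi_i=\kappa(R_i-u_i)$ and consider only correct records with $|G_i|\le1$. If $\kappa>0$, each such record with $u_0-\epsilon S/2\le u_i\le u_0$ has $\ell_i\ge\xi_0-\xi_i\ge\kappa(\epsilon S/2-1)$. If $\kappa<0$, pick one such record $k$ with $u_k\ge S$. Each such record with $u_i\le0$ then has $\ell_i\ge\xi_k-\xi_i\ge|\kappa|(S-2)$.

Thus, w.h.p., $\ell\ge c_0N|\kappa|S$ for all $\kappa$. Since $\ell(0)\le2N\log N$, the bound follows. ∎

## 6 Discussion

For strong associations and Gaussian covariates, overfitting and misrecording are described together by two numbers, $\zeta$ and $D_N$. The freedom that causes overfitting also lets the regression absorb a wrong record. The cost is a frailty, shared by the whole cohort, whose log-variance is $R^2/p$. When a bounded number of records make up $D_N$, no law of large numbers acts on it, and the slope is random although the optimum is unique.

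Our results rule out the transition at a fixed $S/\sqrt p$ that was proposed in [2]. They also show that one exchange of event times produces the reported kind of behaviour, at the reported scale. They do not establish what happened in those simulations. The event times there span hundreds of orders of magnitude, so numerical misordering is one candidate. Finite size effects are another, since $S/N$ was as large as $0.17$.

The theory is asymptotic and requires $S\gg\log N$, which is far stronger than the associations in typical clinical data. Natural next steps are to treat moderate $S$ with a small fixed fraction of wrong records, general censoring, and non-Gaussian covariates.

## Appendix A: The limiting variational problem

*Proof of Lemma 1(a).* Let $\omega\in L^2$ be positive with mean one. From $e^\eta\ge\omega\eta+\omega-\omega\log\omega$ and Cauchy–Schwarz, every $\eta$ with ${\rm sd}(\eta-V)\le d$ satisfies
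$$\mathbb E(e^\eta-1-\eta)\ge\mathbb E(\omega-1)V-d\,{\rm sd}(\omega)-\mathbb E\,\omega\log\omega. \tag{23}$$
If $d\ge{\rm sd}(V)$, equality holds for $\eta=0$ and $\omega=1$. Otherwise, equality holds for $\omega=e^\eta$ provided that, for some $\tau\ge0$ and $c$,
$$\eta+\tau(e^\eta-1)=V+c,\qquad \mathbb Ee^\eta=1,\qquad \tau\,{\rm sd}(e^\eta)=d .$$
For $d=0$ take $\tau=0$.

For $0<d<{\rm sd}(V)$, consider any $\tau>0$. The first equation defines $\eta$, which lies between $0$ and $V+c$. Hence $\eta$ and $e^\eta$ belong to $L^2$. By monotonicity, the second equation determines $c$ as a continuous function of $\tau$. The pair $(\eta,c)$ is a stationary point, and hence a minimiser, of the convex functional
$$\mathbb E(e^\eta-1-\eta)+\mathbb E(\eta-V-c)^2/(2\tau).$$
Put $d(\tau)={\rm sd}(\eta-V)=\tau\,{\rm sd}(e^\eta)$. Comparison with $\eta=V+c$ and with $\eta=0$ gives
$$d(\tau)^2\le2\tau J(V,0),\qquad \mathbb E(e^\eta-1-\eta)\le{\rm Var}(V)/(2\tau).$$
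Thus $d(\tau)\to0$ as $\tau\to0$. As $\tau\to\infty$, $\eta\to0$ in probability, and Fatou's lemma gives $\liminf d(\tau)\ge{\rm sd}(V)$. By continuity, some $\tau$ has $d(\tau)=d$.

Finally, truncating and renormalising $e^\eta$ gives weights that converge to it in $L^2$. This proves (9).

*Proof of Lemma 1(b).* For $\alpha,r\ge0$ put
$$H(\alpha,\theta,r)=J(\alpha G+\theta Z_1+rZ_2,\sqrt\zeta\,r).$$
This function is finite, non-negative and even in $\theta$. By (9) it is convex and lower semicontinuous. Its domain is polyhedral, so it is continuous [16, Theorem 10.2].

The standardised variables $(V-\mathbb EV)/{\rm sd}(V)$ lie in a compact subset of $L^2$. Each is therefore within $\epsilon$ of a centred variable $\chi$ bounded by a common constant $C$. Take $\omega=1+\chi/(2C)$ in (9). Since $r\le{\rm sd}(V)$,
$$H\ge\frac{1-\epsilon-\sqrt\zeta(1+\epsilon)}{2C}\,{\rm sd}(V)-1 .$$
The coefficient is positive for small $\epsilon$. On the set $\theta\ge\delta\kappa$ we have $a^2\kappa^2+\theta^2\ge\kappa^2$, and so
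$$\Phi\ge\big(c_0(\kappa+\theta+r)-1\big)^+-\log\kappa ,$$
uniformly in $(a,\delta)$. Minimisers therefore exist, and lie in a fixed compact set with $\kappa>0$.

Jointly in $(\eta,\kappa,\theta,r)$, the constraints are convex and the objective is strictly convex in $(\eta,\kappa)$. Hence all minimisers share $\eta$ and $\kappa$. The function
$$(\theta,r)\mapsto{\rm Var}(\eta-a\kappa G-\theta Z_1-rZ_2)-\zeta r^2$$
is strictly convex because $\zeta<1$. If two minimisers had different $(\theta,r)$, it would be negative at their midpoint. We could then increase $\kappa$ and $\theta$ slightly and lower $\Phi$, which is a contradiction.

Since $H$ is convex and even in $\theta$, it is non-decreasing for $\theta\ge0$. The unique minimiser therefore has $\theta=\delta\kappa$. Its continuity in $(a,\delta)$ follows from uniqueness, compactness and the continuity of $H$. ∎

## Appendix B: Risk set sums for strong associations

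*Proof of Lemma 2.* Let $\varphi$ be the standard normal density, and put
$$L=N/S,\qquad \epsilon_N=S^{-1}+L^{-1/2},\qquad n_i=\varphi(u_i/S)/\kappa .$$
The variables $1/n_i$ are tight. The measure $\mathbb E[\omega_k;u_k\in du]$ has density
$$S^{-1}\,\mathbb E\big[\omega_k\varphi((u-a_NG_k)/S)\big]=S^{-1}\big[\varphi(u/S)+O(1/S)\big],$$
uniformly in $u$. Given record $i$ and any one other record $j$, the sum $Y_i$ therefore has mean $Ln_i+O(L/S+1)$ and variance $O(L)$. Hence
$$\mathbb E\big[\,|Y_i/L-n_i|\ \big|\ i,j\big]\le C\epsilon_N. \tag{24}$$

*The first limit.* By (24), $\log(Y_i/L)-\log n_i\to0$ in probability. We check that this difference is bounded in $L^2$.

We have $\mathbb EY_i/L\le C$. Also $Y_i\ge c_0(1+M_i)$, where $M_i$ counts the other records in $[u_i,u_i+1]$. Given $u_i$, this count is binomial, with success probability $\pi_i\ge c_0S^{-1}\varphi(|u_i|/S+2)$. The bound $\mathbb E[(1+M_i)^{-1}\mid u_i]\le1/(N\pi_i)$ gives
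$$\mathbb E\big[\varphi(|u_i|/S+2)\,L/Y_i\big]\le C .$$
Since $u_i/S$ has bounded moments of every order, both $\log(Y_i/L)$ and $\log n_i$ are bounded in $L^2$. Their difference thus tends to zero in $L^1$. It remains to note that $N^{-1}\sum_i\log n_i\to-\frac12\log(2\pi{\rm e})-\log\kappa$.

*The second limit.* Fix $j$ and put $k_i=e^{-\kappa(u_j-u_i)}\mathbf 1\{u_i<u_j\}$. The tangent inequality for $1/x$ at $n_j$ gives
$$\frac{\gamma_j}{\omega_j}\ge\frac1{Ln_j}\sum_ik_i-\frac1{Ln_j^2}\sum_ik_i\,|Y_i/L-n_j| .$$
The first term tends to one in probability, by the calculation that gave (24). By (24) and $|n_i-n_j|\le C|u_i-u_j|/S$, the sum in the second term has expectation $O(L\epsilon_N)$. So the second term tends to zero in probability.

Thus $\mathbb E(\omega_j-\gamma_j)^+\to0$. By exchangeability $\mathbb E\gamma_j=1=\mathbb E\omega_j$, and therefore $\mathbb E|\gamma_j-\omega_j|\to0$.

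Convergence in $L^2$ follows once the third moments of $\gamma_j$ are bounded. Changing all weights to one changes $\gamma_j$ by a bounded factor, so we may assume $\omega_i=1$. Number the records in time order. Put $\mu_j=e^{-\kappa u_j}$, which is decreasing, and
$$\Lambda_j=\sum_{i\le j}\Delta_i,\qquad \Delta_i=\Big(\sum_{k\ge i}\mu_k\Big)^{-1}.$$
Then $\gamma_j=\mu_j\Lambda_j$. For integers $n\ge2$ we have
$$\Lambda_j^n\le n\sum_{i\le j}\Lambda_i^{n-1}\Delta_i,\qquad \sum_{j\ge i}\mu_j^n\le\mu_i^{n-1}/\Delta_i .$$
Together these give $\sum_j\gamma_j^n\le n\sum_i\gamma_i^{n-1}$. Since $\sum_j\gamma_j=N$, we conclude that $\sum_j\gamma_j^3\le6N$. ∎
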